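\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\newcommand{\fS}{\mathcal{S}}
\newcommand{\fA}{\mathcal{A}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fT}{\mathcal{T}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\fU}{\mathcal{U}}
\newcommand{\fE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\adv}{\mathrm{Adv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]

\title{Sharp Convergence Rates of Softmax Off-Policy Actor Critic\\ under Adaptive Distribution Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

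\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how fast the tabular off-policy actor critic algorithm of \citet{zhang2022} finds an optimal policy, and how the answer depends on the way its data are collected. The algorithm uses a decaying KL regularizer and no density ratio. Its existing guarantee is a rate close to $t^{-1/8}$, for a randomly chosen iterate and for behavior policies that are Lipschitz functions of the actor. We keep the updates unchanged, bound the last iterate with high probability, and let the behavior policy depend arbitrarily on the history, subject only to coverage. For power-law schedules in which the critic is faster than the actor, the supremum of the attainable worst-case exponents is then exactly $1/3$. The matching lower bound comes from a behavior policy that turns the noise of the critic into a bias. We obtain the statistically optimal rate $t^{-1/2}$, up to logarithms, in two ways: with a fast critic for Lipschitz behavior policies, and with a slow critic for all behavior policies. The constants are polynomial in the problem parameters and involve no action gap.
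\end{abstract}

\section{Introduction}
Actor critic methods \citep{sutton2000,konda2000} improve a parameterized policy, the actor, with the help of a learned value function, the critic. In off-policy learning the data come from a separate behavior policy, so states are not visited with the frequencies that the policy gradient prescribes. Implementations seldom correct this mismatch. Nor is the behavior policy always a smooth function of the actor. It may be nearly greedy with respect to the critic, depend on visit counts, or be switched by someone who watches the run.

\citet{agarwal2021} proved that exact softmax policy gradient with a log barrier finds a near-optimal policy in polynomial time. \citet{laroche2021} showed that exact updates reach optimality under mismatched state weights. \citet{zhang2022} then treated a fully sampled algorithm, with one trajectory, a learned critic, a decaying barrier, and no density ratio. Their main theorem bounds the suboptimality of a random iterate by the regularization weight $\lambda_t$. It requires this weight to decay more slowly than $t^{-1/8}$, and it requires a behavior policy that is Lipschitz in the actor's parameters. The rate $t^{-1/2}$ has since been reached by other single-loop methods, which use momentum \citep{kumar2026}, or a fixed behavior policy and policy-iteration steps at all states \citep{hamza2026}.

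In this work, we analyze the algorithm of \citet{zhang2022} under behavior policies that may depend on the whole history, and we find its exact worst-case exponents. Table~\ref{tab} lists them. Every upper bound holds for the last iterate, at every state, with high probability. The middle row shows that adaptive data collection has a polynomial cost under the customary ordering of the timescales. The last row shows that reversing the ordering removes this cost. To our knowledge, neither conclusion was known for an actor critic method.

\begin{table}[h]
\centering
\begin{tabular}{llccl}
\toprule
Critic & Behavior policy & \citet{zhang2022} & This paper & Matching lower bound\\
\midrule
fast & Lipschitz & $1/8$ & $1/2$ & for every algorithm\\
fast & history-dependent & not covered & $1/3$ & for every such schedule\\
slow & history-dependent & not covered & $1/2$ & for every algorithm\\
\bottomrule
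\end{tabular}
\caption{\label{tab}Supremum over power-law schedules of the exponents $\kappa$ for which the rate $t^{-\kappa}$ is guaranteed.}
\end{table}

Two ingredients drive the upper bounds. The first replaces the usual search for stationary points. Whatever the order in which states are visited, values can fall only slowly, while the barrier prevents any advantage from staying large for long. Each sufficiently long window of time therefore performs one step of value iteration. The second is an averaging lemma for Lipschitz behavior policies. It gives the actor an accuracy near $t^{-1/2}$ although our bound on the critic's error is only near $t^{-1/4}$.

\section{Background}
We write $\norm{\cdot}$ for the Euclidean norm. For a function $f$ on $\fS\times\fA$, $f(s)$ is the vector $f(s,\cdot)$. Intervals of times contain only integers.

Consider a Markov decision process (MDP) with $n$ states $\fS$, $m\ge2$ actions $\fA$, rewards $|r(s,a)|\le r_{\max}$, transition kernel $p$, and discount factor $\gamma\in[0,1)$. A policy $\pi$ has values $v_\pi,q_\pi$ and advantage $\adv_\pi(s,a)\doteq q_\pi(s,a)-v_\pi(s)$. The optimal values are $v_*,q_*$, and $\Delta(s,a)\doteq v_*(s)-q_*(s,a)\ge0$. The actor is the softmax policy $\pi_\theta(a|s)\propto\exp\theta(s,a)$. We abbreviate $\pi_k\doteq\pi_{\theta_k}$, $\pi_k(s)\doteq\pi_k(\cdot|s)$, and measure the error by
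\[
e_k\doteq\norm{v_*-v_{\pi_k}}_\infty .
\]
This bounds the loss in expected return for every initial distribution.

At time $k$, the algorithm of \citet{zhang2022} draws $A_k$ from a behavior distribution $\mu_k$ on $\fA$ and observes $S_{k+1}\sim p(\cdot|S_k,A_k)$. With $\hat v_k(s)\doteq\ip{\pi_k(s)}{q_k(s)}$ and $\fU$ the uniform distribution on $\fA$, it sets
\begin{align}
q_{k+1}(S_k,A_k)&=q_k(S_k,A_k)+\alpha_k\big(r(S_k,A_k)+\gamma\hat v_k(S_{k+1})-q_k(S_k,A_k)\big),\label{eq:alg1}\\
\theta_{k+1}&=\theta_k+\beta_k\Big(\frac{\pi_k(A_k|S_k)}{\mu_k(A_k)}\,q_k(S_k,A_k)\nabla\log\pi_{\theta_k}(A_k|S_k)-\lambda_k\nabla\mathrm{KL}\big(\fU\,\|\,\pi_{\theta_k}(S_k)\big)\Big).\label{eq:alg2}
\end{align}
The other entries of $q_k$ are unchanged. All our upper bounds concern these two updates.

A \emph{power-law schedule} makes $\alpha_k,\beta_k,\lambda_k$ proportional to $(k+t_0)^{-\epsilon_\alpha}$, $(k+t_0)^{-\epsilon_\beta}$, $(k+t_0)^{-\epsilon_\lambda}$. The exponents lie in $(0,1]$, and $t_0$ is large enough that all values are at most $1$. The main theorem of \citet{zhang2022} assumes $\mu_k=\mu_{\theta_k}(\cdot|S_k)$ for a Lipschitz family whose closure consists of ergodic policies with full support. It also assumes
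\begin{equation}\label{eq:old}
\tfrac12<\epsilon_\alpha<\epsilon_\beta,\qquad 2(1-\epsilon_\beta)<\min\{2(\epsilon_\beta-\epsilon_\alpha),\epsilon_\alpha\},\qquad \epsilon_\lambda<\tfrac12(1-\epsilon_\beta),
\end{equation}
which forces $\epsilon_\lambda<1/8$. It asserts that an iterate drawn uniformly from $[t/2,t]$ is $\fO(\lambda_t)$-optimal, with a failure probability of order $t^{-(1-\epsilon_\beta-2\epsilon_\lambda)}$.

\section{Stochastic Approximation with History-Dependent Sampling}\label{sec:sa}
In this section, we state our assumptions and two facts about the data and the critic that hold for either ordering of the timescales. Let $\fF_k$ be the history up to and including $S_k$ and $\mu_k$, and let $\fG_k$ also include $A_k$.

\begin{assumption}[Coverage]\label{as:cover}
There are $\mu_{\min}>0$ and $D<\infty$ such that, almost surely, for all $k,s,a$,
\[
\mu_k(a)\ge\mu_{\min},\qquad \E\big[\min\{j\ge1:S_{k+j}=s\}\mid\fF_k\big]\le D .
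\]
\end{assumption}

\begin{assumption}[Regular schedules]\label{as:steps}
Each of $\{\alpha_k\},\{\beta_k\},\{\lambda_k\}$ is deterministic, lies in $(0,1]$, is nonincreasing, and becomes nondecreasing when multiplied by $k$.
\end{assumption}

These two assumptions are in force throughout. The next one is used only where we say so.

\begin{assumption}[Lipschitz behavior]\label{as:lip}
We have $\mu_k=\mu_{\theta_k}(\cdot|S_k)$, where $|\mu_\theta(a|s)-\mu_{\theta'}(a|s)|\le L_\mu\norm{\theta-\theta'}$ and each fixed policy $\mu_\theta$ satisfies Assumption~\ref{as:cover} from every initial state.
\end{assumption}

Under Assumption~\ref{as:cover} alone, the state frequencies need not converge. Its second condition follows from its first whenever some policy induces an irreducible chain. Indeed, any state is then reached within $n$ steps with probability at least $(\mu_{\min}p_{\min})^n$, where $p_{\min}$ is the smallest positive transition probability. The setting of \citet{zhang2022} thus satisfies all three assumptions, with $\mu_{\min}>0$ by compactness.

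Let $H\doteq\max\{\frac1{1-\gamma},\frac{r_{\max}}{1-\gamma},\norm{q_0}_\infty\}$. Then $\gamma\le1-1/H$, and $\norm{q_k}_\infty\le H$ by induction. The \emph{problem parameters} are $n,m,H,D,1/\mu_{\min},\norm{\theta_0}_\infty$, together with $L_\mu$ when Assumption~\ref{as:lip} is used. The letters $C$ and $c$ denote positive constants, varying from line to line, such that $C$ and $1/c$ are bounded by universal polynomials in these parameters. The symbols $\lesssim$ and $\fO(\cdot)$ hide such a $C$. The letter $K$ denotes one sufficiently large polynomial in the parameters. In the proofs of the theorems it is chosen last, and no hidden constant depends on it.

Given a time $t\ge1$ and $\delta\in(0,1)$, we write
\[
L\doteq1+\log(t/\delta),\qquad \alpha\doteq\alpha_t,\qquad\beta\doteq\beta_t,\qquad\lambda\doteq\lambda_t .
\]
By Assumption~\ref{as:steps}, for $k\in[t/2,t]$ we have $\alpha\le\alpha_k\le2\alpha$ and $\alpha_k-\alpha_{k+1}\le4\alpha/t$, and likewise for $\beta_k$ and $\lambda_k$. Let $P_\pi$ be the state-action transition matrix of $\pi$, and let $\fT_kq\doteq r+\gamma P_{\pi_k}q$.

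\begin{lemma}[Visits]\label{lem:visits}
With probability at least $1-\delta$, for all $0\le i\le j\le t$, every state-action pair is visited at least $c(j-i)-CL$ times during $[i,j)$.
\end{lemma}

\begin{lemma}[One sweep of the critic]\label{lem:sweep}
Suppose $\alpha L\le1$. There is an integer $\ell$ with $1/\alpha\le\ell\lesssim1/\alpha$ such that, with probability at least $1-\delta$, for all $j\in[t/2+\ell,t]$ and all $Q\in\R^{\fS\times\fA}$,
\[
\norm{q_j-Q}_\infty\le\frac{\norm{q_{j-\ell}-Q}_\infty}{4H}+\max_{j-\ell\le k<j}\norm{\fT_kq_k-Q}_\infty+C\sqrt{\alpha L}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:sa}. Since Lemma~\ref{lem:sweep} holds for all $Q$ at once, $Q$ may depend on the trajectory. We take $Q=q_{\pi_j}$ for a fast critic and $Q=q_*$ for a slow one.

\section{Off-Policy Actor Critic with a Fast Critic}\label{sec:fast}
We begin with the ordering of \citet{zhang2022}, in which $\beta_k$ is much smaller than $\alpha_k$. Define
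\[
x_\theta(s,a)\doteq\pi_\theta(a|s)\adv_{\pi_\theta}(s,a),\qquad x_k\doteq x_{\theta_k},\qquad z_k\doteq q_k-q_{\pi_k}.
\]

\subsection{Convergence of the Critic}
\begin{proposition}[Convergence of the critic]\label{prop:critic}
Suppose $K\beta\le\alpha$, $\alpha L\le1$ and $t\alpha\ge KL$. With probability at least $1-\delta$, for all $k\in[3t/4,t]$,
\[
\norm{z_k}\lesssim\sqrt{\alpha L}+\frac\beta\alpha\norm{x_k}.
\]
\end{proposition}

Appendix~\ref{app:critic} contains the proof. The second term is the lag caused by the moving actor. It shrinks as the actor improves, so a constant ratio between the two learning rates is enough.

\subsection{Convergence of the Actor}
\begin{theorem}[Optimality of the last iterate]\label{thm:fast}
Suppose $K\beta\le\alpha$ and $t\beta\lambda\ge KL^2$. Suppose also that either
\begin{enumerate}[(a)]
\item $KL\alpha\le\lambda^2$, or
\item $KL\alpha\le\lambda$ and Assumption~\ref{as:lip} holds.
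\end{enumerate}
Then $e_t\le C\lambda_t$ with probability at least $1-\delta$.
\end{theorem}

We prove this in Appendix~\ref{app:fast}. In case (a), the noise $\sqrt{\alpha L}$ of the critic is below the target accuracy. In case (b) it may be far above it, and the proof shows that it averages out. Neither case restricts the initial distribution or asks for a unique optimal policy.

Our argument has to differ from that of \citet{zhang2022}. Their lemma ``Bound of $M_{11}$'' states that the inner product of the expected update with the gradient of the regularized return is at least a constant times the squared norm of that gradient. This inequality does not hold in general. Take $\gamma>0$, one state, and two actions with rewards $1$ and $0$, the first having probability $u$. The first coordinates of the expected update and of the gradient are
\[
u(1-u)+\lambda(\tfrac12-u)\qquad\text{and}\qquad\frac{u(1-u)}{1-\gamma}+\lambda(\tfrac12-u),
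\]
and the second coordinates are their negatives. The update vanishes at some $u\in(\frac12,1)$, where the gradient does not. We do not use that lemma, and Corollary~\ref{cor:sharp} below recovers the conclusion of their theorem.

\subsection{Lower Bounds}
\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[(i)]
\item Suppose some state has a unique optimal action. There is $c'>0$, independent of $t$, such that on every trajectory
\[
e_t\ge c'\Big(\lambda_t+\frac1{1+\sum_{k<t}\beta_k}\Big).
\]
\item Fix a power-law schedule with $\epsilon_\alpha<\epsilon_\beta<1-\epsilon_\alpha/2$, and let $\theta_0=q_0=0$. For each large $t$ there are an MDP and a history-dependent behavior policy, with $n=m=H=D=2$ and $\mu_{\min}=1/4$, for which
\[
e_t\ge c\sqrt{\alpha_t/\log t}
\]
with a probability that tends to $1$ as $t\to\infty$.
\item For every $t$ and every method that computes a policy from $t$ transitions, there is an MDP with $n=m=2$, $\gamma=1/2$, $r_{\max}=1$ and all transition probabilities at least $2/5$, on which the error is at least $1/(20\sqrt t)$ with probability at least $1/3$.
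\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (iii) is the standard statistical limit \citep[cf.][]{azar2013}, included for completeness. Part (ii) is the main one. Its behavior policy samples the better action more often when the critic's estimates are too high, and less often when they are too low. Overestimates of that action are thus corrected quickly while underestimates persist, and the opposite happens to the worse action. The actor, which responds to the time average of the critic, ranks the two actions wrongly.

Say that a schedule \emph{attains the rate} $t^{-\kappa}$ on a class of behavior policies if the following holds. For every bound on the problem parameters there is a $C'$ such that $\Pr(e_t>C't^{-\kappa})\to0$, uniformly over all MDPs, initializations, and behavior policies of the class that obey the bound.

\begin{corollary}[Sharp thresholds]\label{cor:sharp}
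Consider a power-law schedule with $\epsilon_\alpha<\epsilon_\beta$. Let
\[
\epsilon_*\doteq\begin{cases}\min\{\epsilon_\alpha/2,\,1-\epsilon_\beta\}&\text{for history-dependent behavior policies,}\\ 1-\epsilon_\beta&\text{for Lipschitz behavior policies, with }\epsilon_\alpha\ge1/2.\end{cases}
\]
\begin{enumerate}[(i)]
\item If $\epsilon_\lambda<\epsilon_*$, there is $\kappa>0$ such that $\Pr(e_t>C\lambda_t)\le\exp(-t^\kappa)$ for all $t\ge t_1$. Here $t_1$ depends on the schedule and polynomially on the problem parameters. In particular, almost surely $e_t\le C\lambda_t$ for all large $t$.
\item The schedule does not attain the rate $t^{-\kappa}$ for any $\kappa>\min\{\epsilon_\lambda,\epsilon_*\}$.
\end{enumerate}
The supremum of the attainable exponents is therefore $1/3$ for the first class and $1/2$ for the second.
\end{corollary}

See Appendix~\ref{app:sharp} for the proof. Condition \eqref{eq:old} implies $\epsilon_\lambda<\frac12\min\{\epsilon_\alpha/2,1-\epsilon_\beta\}$. Every schedule of \citet{zhang2022} is thus covered by part (i), even without their Lipschitz and aperiodicity assumptions.

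\section{Off-Policy Actor Critic with a Slow Critic}\label{sec:slow}
In this section, we remove the barrier at $1/3$. By Theorem~\ref{thm:lower}(i), the rate $t^{-1/2}$ needs $\beta_t$ of order at least $t^{-1/2}$. To make the noise of the critic equally small, $\alpha_t$ should be of order $1/t$. This suggests making the critic the slower of the two.

\begin{theorem}[Optimality with a slow critic]\label{thm:slow}
Suppose $KL\beta\le\lambda$, $KL\alpha\le\beta\lambda$ and $t\alpha\ge KL$. Then $e_t\le CL\lambda_t$ with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}[Optimal rate at all times]\label{cor:opt}
For $k\ge1$ let $\Lambda_k\doteq K(9+\log(k^3/\delta))$ and $\lambda_k\doteq\min\{1,\sqrt{\Lambda_k^3/k}\}$. At $k=0$, let each schedule take its value at $k=1$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t\ge1$.
\begin{enumerate}[(i)]
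\item With $\alpha_k=\min\{1,\Lambda_k/k\}$ and $\beta_k=\min\{1,\sqrt{\Lambda_k/k}\}$, under any history-dependent behavior policy,
\[
e_t\le C\,(1+\log(t/\delta))^{5/2}\,t^{-1/2}.
\]
\item With $\alpha_k=\min\{1,\sqrt{\Lambda_k/k}\}$ and $\beta_k=\alpha_k/K$, under Assumption~\ref{as:lip},
\[
e_t\le C\,(1+\log(t/\delta))^{3/2}\,t^{-1/2}.
\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:slow}. The schedules of Corollary~\ref{cor:opt} require upper bounds on the problem parameters. Power laws do not. Theorem~\ref{thm:slow} applies for large $t$ whenever $\epsilon_\lambda<\epsilon_\beta$ and $\epsilon_\lambda+\epsilon_\beta<\epsilon_\alpha<1$, which permits every $\epsilon_\lambda<1/2$.

\section{Related Work}
Apart from \citet{zhang2022}, the closest work is \citet{hamza2026}. They prove a last-iterate mean-square bound of order $1/t$, up to logarithms, for a single-loop off-policy method on an irreducible MDP. Their behavior policy is fixed, and their actor moves toward a greedy, softmax, or natural gradient target at all states in every step. \citet{kumar2026} reach the same exponent with momentum, under an exploration assumption and without Markovian sampling. The exponent $1/2$ is therefore known for other actor critic methods. We obtain it for the plain sampled softmax update, with high probability, and under history-dependent sampling, and we show when it is out of reach.

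For on-policy gradient estimates with a log barrier, polynomial bounds are given by \citet{jzhang2021} and \citet{yuan2022}. \citet{labbi2026} obtain last-iterate bounds by changing the parameterization. \citet{wang2025} compute the asymptotic error of mismatched softmax updates that use exact values.

Several ideas in our proofs have earlier sources. That the barrier forces advantages to be of order $\lambda$ is due to \citet{agarwal2021}, who show it at stationary points. Monotone improvement under arbitrary state weights is central to \citet{laroche2021}. Bounding curvature and noise by the size of the gradient follows \citet{mei2021,mei2023}. Lemma~\ref{lem:sweep} adapts the analysis of Q-learning under covering conditions \citep{tsitsiklis1994,evendar2003}. Our averaging lemma uses the Poisson equation \citep{benveniste1990}, and it is a nonlinear, pathwise relative of the decoupling of timescales in \citet{konda2004}. Reversing the timescales to imitate value iteration was proposed by \citet{bhatnagar2023}, and \citet{panda2024} give finite-time bounds for a version with linear features. The bias of adaptively sampled means is known in bandits \citep{nie2018}. Theorem~\ref{thm:lower}(ii) shows that a bias of this kind determines the rate of an actor critic method.

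\section{Conclusion}
In this paper, we found the worst-case exponents of softmax off-policy actor critic with decaying KL regularization. Omitting the density ratio costs nothing in the exponent when the behavior policy follows the actor smoothly. When the behavior policy may react to the critic, a fast critic limits the exponent to $1/3$, and a slow critic restores $1/2$. We have not optimized the logarithms or the degrees of the polynomial constants, and we claim optimality only in $t$. The boundary $\epsilon_\lambda=\epsilon_*$ and critic rates between $\beta_t\lambda_t$ and $\beta_t$ remain open.

\appendix
\section{Proofs of Section~\ref{sec:sa}}\label{app:sa}
We first fix notation for all the appendices. Let $I_k(s)$ and $I_k(y)$ be the indicators of $S_k=s$ and $(S_k,A_k)=y$. The critic update \eqref{eq:alg1} reads
\begin{equation}\label{eq:critic}
q_{k+1}(y)-q_k(y)=\alpha_kI_k(y)\big((\fT_kq_k-q_k)(y)+\xi_k\big),
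\end{equation}
where $\xi_k\doteq\gamma\hat v_k(S_{k+1})-\gamma\E[\hat v_k(S_{k+1})\mid\fG_k]$ and $|\xi_k|\le2H$.

Let $\Sigma_\theta(s)\doteq\mathrm{diag}(\pi_\theta(s))-\pi_\theta(s)\pi_\theta(s)^\top$ and $\Sigma_k\doteq\Sigma_{\theta_k}$. For $f\in\R^\fA$, the entries of $\Sigma_\theta(s)f$ sum to zero and satisfy
\begin{equation}\label{eq:entry}
|(\Sigma_\theta(s)f)(a)|=\pi_\theta(a|s)\,|f(a)-\ip{\pi_\theta(s)}{f}|\le2\pi_\theta(a|s)(1-\pi_\theta(a|s))\norm f_\infty .
\end{equation}
With $\hat q_k(a)\doteq\mathbf 1\{A_k=a\}\,q_k(S_k,a)/\mu_k(a)$, the actor update \eqref{eq:alg2} reads
\begin{equation}\label{eq:actor}
\theta_{k+1}(s)-\theta_k(s)=\beta_kI_k(s)\big(\Sigma_k(s)\hat q_k+\lambda_k(\fU-\pi_k(s))\big).
\end{equation}
Thus $\theta_{k+1}$ is $\fG_k$-measurable, $\norm{\theta_{k+1}-\theta_k}\lesssim\beta_k$, and $\sum_a\theta_k(s,a)$ does not depend on $k$. Since $\E[\hat q_k\mid\fF_k]=q_k(S_k)$ and $x_k(s)=\Sigma_k(s)q_{\pi_k}(s)$,
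\begin{equation}\label{eq:mean}
\E[\theta_{k+1}(s)-\theta_k(s)\mid\fF_k]=\beta_kI_k(s)\big(x_k(s)+\lambda_k(\fU-\pi_k(s))+\Sigma_k(s)z_k(s)\big).
\end{equation}
Because $q_{\pi_k}\le q_*$, we also have
\begin{equation}\label{eq:gap}
\ip{\pi_k(s)}{\Delta(s)}\le e_k .
\end{equation}

Each proof intersects at most $Ct^2$ concentration events. Sharing $\delta$ equally among them replaces $L$ by at most $CL$. We do this without further comment and argue on the intersection.

\subsection{Proof of Lemma~\ref{lem:visits}}
Fix a pair $(s,a)$ and cut $[i,j)$ into $B$ full blocks of length $\lceil2D\rceil+1$ and a remainder. Given the history at the start of a block, Markov's inequality shows that $s$ is reached in the block with probability at least $1/2$. So $(s,a)$ is visited with probability at least $\mu_{\min}/2$. The number $N$ of blocks with a visit therefore satisfies $\E\exp(-N)\le\exp(-B\mu_{\min}/4)$. Markov's inequality and a union bound give $N\ge B\mu_{\min}/4-CL$.\qed

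\subsection{Proof of Lemma~\ref{lem:sweep}}
Fix a pair $y$. For $k\in[t/2,t)$ let $a_k\doteq\alpha_kI_k(y)\le\min\{1,2\alpha\}$, and define $N_{\lceil t/2\rceil}\doteq0$, $N_{k+1}\doteq(1-a_k)N_k+a_k\xi_k$. For $\sigma=\pm\sqrt{L/\alpha}$, Hoeffding's lemma and convexity give
\begin{align*}
\E[\exp(\sigma N_{k+1})\mid\fG_k]&\le\exp\big((1-a_k)\sigma N_k+2\sigma^2H^2a_k^2\big)\\
&\le(1-a_k)\exp(\sigma N_k)+a_k\exp(2\sigma^2H^2a_k)\le\exp(\sigma N_k)+\exp(4H^2L).
\end{align*}
Hence $\E\exp(\sigma N_k)\le2t\exp(4H^2L)$, and Markov's inequality gives $|N_k|\lesssim\sqrt{\alpha L}$ for all $k\in[t/2,t]$.

For any $Q$, by \eqref{eq:critic}, the sequence $u_k\doteq q_k(y)-Q(y)-N_k$ obeys $u_{k+1}=(1-a_k)u_k+a_k(\fT_kq_k-Q)(y)$. Therefore
\[
|u_j|\le|u_{j-\ell}|\prod_{k=j-\ell}^{j-1}(1-a_k)+\max_{j-\ell\le k<j}\norm{\fT_kq_k-Q}_\infty .
\]
Take $\ell=\lceil C/\alpha\rceil$ with $C$ large. Since $L\le1/\alpha$, Lemma~\ref{lem:visits} gives at least $\log(4H)/\alpha$ visits to $y$ in the window. The product is then at most $1/(4H)$.\qed

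\section{Proofs of Section~\ref{sec:fast}}
\subsection{Proof of Proposition~\ref{prop:critic}}\label{app:critic}
Let $b_k\doteq\sqrt{\alpha L}+(\beta/\alpha)\norm{x_k}$ and fix $j\in[t/2+\ell,t]$. For $k\in[j-\ell,j]$ we have $\norm{\theta_k-\theta_j}\lesssim\beta/\alpha\le1/K$. By Lemma~\ref{lem:softmax}(ii),
\[
\norm{q_{\pi_k}-q_{\pi_j}}\lesssim b_j,\qquad b_k\le(1+C/K)b_j .
\]
Apply Lemma~\ref{lem:sweep} with $Q=q_{\pi_j}$, and use $\norm{\fT_kq_k-q_{\pi_k}}_\infty\le\gamma\norm{z_k}_\infty$. This gives
\[
\norm{z_j}_\infty\le\Big(1-\frac3{4H}\Big)\max_{j-\ell\le k<j}\norm{z_k}_\infty+Cb_j .
\]
The ratios $a_k\doteq\norm{z_k}_\infty/b_k\le2H\sqrt t$ thus satisfy $a_j\le(1-\frac1{2H})\max_{j-\ell\le k<j}a_k+C$. By Lemma~\ref{lem:delay}, $a_j\lesssim1$ after $\fO(L)$ windows. These take $\fO(L/\alpha)=\fO(t/K)$ steps, so they end before time $3t/4$.\qed

\subsection{Proof of Theorem~\ref{thm:fast}}\label{app:fast}
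\textbf{Proof sketch.} We measure time in units of $1/(\beta\lambda)$. Step 1 shows that values fall by only about $\lambda$ per unit. Step 2 shows that a logit rises at a constant speed while its action is either too rare or too advantageous. The logits have a bounded range, so every long window contains a time at which a given optimal action has a small advantage. Step 3 turns this into a contraction of the error. Step 4 repeats the argument to remove a logarithm.

\medskip\noindent\textbf{Proof.}
Let $\eta\doteq K^{-1/2}$. In both cases the hypotheses imply
\begin{equation}\label{eq:std}
\beta\le\eta\alpha,\qquad\alpha L\le\eta\lambda,\qquad\beta L\le\eta^2\lambda,\qquad 1/t\le\beta\lambda .
\end{equation}
All times below lie in $[3t/4,t]$. For $i\le j$, a bare $\sum$ runs over $k\in[i,j)$, and $\tau\doteq\beta\lambda(j-i)$. Put
\[
X(\theta)\doteq\lambda+\norm{x_\theta},\qquad X_k\doteq X(\theta_k),\qquad Z_k\doteq X_k+\sqrt{\alpha L},\qquad\fE\doteq\beta\sum X_k^2 .
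\]
We have $X_k\lesssim\lambda+e_k\lesssim1$ by Lemma~\ref{lem:softmax}(iv). Proposition~\ref{prop:critic} applies and gives
\begin{equation}\label{eq:z}
\norm{z_k}\lesssim Z_k\ \text{ in both cases},\qquad\norm{z_k}\lesssim\eta X_k\ \text{ in case (a)}.
\end{equation}

Let $Y$ be either the function $X$ or the constant function $\lambda$, and let $Y_k\doteq Y(\theta_k)$. Call a sum over $[i,j)$ \emph{$Y$-negligible} if, for all $i\le j$ at once, its absolute value is $\lesssim\eta R_Y$, where
\[
R_Y\doteq Y_i+Y_j+\beta\sum Y_k(Y_k+X_k^2).
\]
Note that $R_X\lesssim\lambda+e_i+e_j+\fE$ and $R_\lambda=\lambda(2+\tau+\fE)$. A sum of martingale differences with envelopes $\fO(\beta Y_k)$ is $Y$-negligible. This follows from Lemma~\ref{lem:mart} with $\sigma=\eta/\beta$, because $\beta L/\eta\le\eta\lambda\le\eta Y_i$. The next lemma, proved in Appendix~\ref{app:avg}, handles the critic in case (b).

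\begin{lemma}[Averaging]\label{lem:avg}
In case (b), let $w$ be a deterministic map from $\R^{\fS\times\fA}$ to itself such that
\begin{equation}\label{eq:w}
\norm{w(\theta)}\lesssim Y(\theta),\qquad\norm{w(\theta')-w(\theta)}\lesssim Y(\theta)\norm{\theta'-\theta}\quad\text{whenever }\norm{\theta'-\theta}_\infty\le1 .
\end{equation}
Then $\sum\beta_kI_k(s)\ip{w(\theta_k)}{z_k}$ is $Y$-negligible for each $s$.
\end{lemma}

\paragraph{Step 1: values fall slowly.} We show that for all $i\le j$ and all states $s_0$,
\begin{equation}\label{eq:mono}
v_{\pi_j}(s_0)\ge v_{\pi_i}(s_0)-\frac{e_i}{4H}-C\lambda(1+\tau),\qquad\fE\lesssim1+\tau .
\end{equation}
By Lemma~\ref{lem:softmax}(iii) and \eqref{eq:mean},
\begin{multline*}
v_{\pi_{k+1}}(s_0)-v_{\pi_k}(s_0)=\zeta_k+\fO(\beta^2X_k)\\
+\beta_k\sum_{s}I_k(s)\,G_{\theta_k}(s_0,s)\,\ip{x_k(s)}{x_k(s)+\lambda_k(\fU-\pi_k(s))+\Sigma_k(s)z_k(s)},
\end{multline*}
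where $\zeta_k$ is a martingale difference with envelope $\fO(\beta X_k)$. The first two terms have $X$-negligible sums, since $\beta\le\eta X_k$. So does the term containing $z_k$. In case (a) this follows from \eqref{eq:z}. In case (b), apply Lemma~\ref{lem:avg} to the map whose row $s$ is $G_\theta(s_0,s)\Sigma_\theta(s)x_\theta(s)$ and whose other rows vanish. It satisfies \eqref{eq:w} with $Y=X$ by Lemma~\ref{lem:softmax}.

For the remaining terms, use $\ip{x}{x+\lambda_k(\fU-\pi)}\ge\frac12\norm x^2-\frac12\lambda_k^2$, together with $0\le G_\theta\le H$ and $G_\theta(s_0,s_0)\ge1$. We obtain
\begin{equation}\label{eq:ascent}
v_{\pi_j}(s_0)-v_{\pi_i}(s_0)\ge\frac\beta2\sum I_k(s_0)\norm{x_k(s_0)}^2-C\lambda\tau-C\eta(\lambda+e_i+e_j+\fE).
\end{equation}

Next cut $[i,j)$ into blocks of length $\lceil CL\rceil$, long enough that by Lemma~\ref{lem:visits} each state occupies a fraction at least $c$ of each full block. Consider a full block starting at $k_0$. By Lemma~\ref{lem:softmax}(ii) and \eqref{eq:std}, $\norm{x_k-x_{k_0}}\lesssim\eta\norm{x_{k_0}}$ in the block. So a state $s$ maximizing $\norm{x_{k_0}(s)}$ has $\norm{x_k(s)}\ge\norm{x_{k_0}}/(2\sqrt n)$ throughout it, while $\norm{x_k}\le2\norm{x_{k_0}}$. The incomplete block contributes $\fO(\beta L)=\fO(\lambda)$ to $\fE$. Hence
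\[
\fE\lesssim\beta\sum\norm{x_k(S_k)}^2+\lambda(1+\tau).
\]
Sum \eqref{eq:ascent} over $s_0$. The left side is at most $ne_i$. Combining with the last display and absorbing $C\eta\fE$ gives $\fE\lesssim e_i+e_j+\lambda(1+\tau)$, which proves the second claim in \eqref{eq:mono}. Substituting back into \eqref{eq:ascent},
\[
v_{\pi_j}(s_0)\ge v_{\pi_i}(s_0)-C\eta(e_i+e_j)-C\lambda(1+\tau).
\]
This implies $e_j\lesssim e_i+\lambda(1+\tau)$. Inserting that bound on the right proves the first claim.

\paragraph{Step 2: logits rise.} We show that, for a constant $c_0>0$ and every pair $(s,a)$, if
\begin{equation}\label{eq:if}
\pi_k(a|s)\Big(3\lambda+\frac{e_k}{4H}-\adv_{\pi_k}(s,a)\Big)\le\frac\lambda{2m}
\end{equation}
for all $k\in[i,j)$, then
\begin{equation}\label{eq:rise}
\theta_j(s,a)-\theta_i(s,a)\ge c_0\tau-1 .
\end{equation}
Split each increment of $\theta_k(s,a)$ into its conditional mean \eqref{eq:mean} and a martingale difference. After multiplication by $\lambda$, the martingale sum is $\lambda$-negligible. The sum itself is thus $\fO(\eta(1+\tau))$, by \eqref{eq:mono}. In case (b) the same holds for the sum of the critic terms, by Lemma~\ref{lem:avg} with row $s$ of $w(\theta)$ equal to $\lambda$ times column $a$ of $\Sigma_\theta(s)$. In case (a), \eqref{eq:entry} and \eqref{eq:z} give
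\[
|(\Sigma_k(s)z_k(s))(a)|\le\pi_k(a|s)\Big(\lambda+\frac{e_k}{4H}\Big).
\]
Since $\lambda\le\lambda_k\le2\lambda$, in both cases
\[
\theta_j(s,a)-\theta_i(s,a)\ge\sum\beta_kI_k(s)\Big[\frac\lambda m-\pi_k(a|s)\Big(3\lambda+\frac{e_k}{4H}-\adv_{\pi_k}(s,a)\Big)\Big]-C\eta(1+\tau).
\]
Under \eqref{eq:if}, Lemma~\ref{lem:visits} bounds the sum below by $c\tau-C\beta\lambda L$. Now \eqref{eq:rise} follows from \eqref{eq:std}.

\paragraph{Step 3: one round of improvement.} Suppose $1+e_k/\lambda\le M$ on $[i_0,t]$, where $2\le M\le3Ht$. We show that, for a constant $C_1\ge1$,
\begin{equation}\label{eq:round}
1+\frac{e_k}\lambda\le C_1\log M\qquad\text{for all }k\in\Big[i_0+\frac{C(L+\log^2M)}{\beta\lambda},\,t\Big].
\end{equation}
Define
\[
\omega_k(s,a)\doteq\pi_k(a|s)\Big(1+\frac{\Delta(s,a)}\lambda\Big),\qquad\psi_k(s,a)\doteq\log\omega_k(s,a)-\frac1m\sum_{a'}\log\omega_k(s,a').
\]
Because the row sums of $\theta_k$ are conserved, $\psi_k-\theta_k$ does not depend on $k$. By Lemma~\ref{lem:range} and $\lambda\ge1/t$, we have $|\psi_k(s,a)|\lesssim L$.

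By \eqref{eq:gap}, $\sum_a\omega_k(s,a)\le M$. The inequality between geometric and arithmetic means then gives $\omega_k(s,a)\le(M/m)\exp\psi_k(s,a)$. Moreover $-\adv_{\pi_k}(s,a)\le\Delta(s,a)+e_k$. So the left side of \eqref{eq:if} is at most
\[
\pi_k(a|s)\big(3\lambda M+\Delta(s,a)\big)\le3\lambda M\omega_k(s,a)\le\frac{3\lambda M^2}m\exp\psi_k(s,a).
\]
Thus \eqref{eq:if} holds whenever $\psi_k(s,a)\le-b$, where $b\doteq\log(6M^2)$.

Let $i_1\doteq i_0+\lceil CL/(\beta\lambda)\rceil$ with $C$ large, and take $j\in[i_1,t]$. By \eqref{eq:rise} and $|\psi|\lesssim L$, we cannot have $\psi_k(s,a)\le-b$ on all of $[i_0,j)$. Let $k$ be the last time in $[i_0,j)$ with $\psi_k(s,a)>-b$. Then $\psi_{k+1}(s,a)\ge-b-1$, and \eqref{eq:rise} on $[k+1,j)$ gives $\psi_j(s,a)\ge-b-2$. As the rows of $\psi_j$ sum to zero,
\begin{equation}\label{eq:band}
-(b+2)\le\psi_j(s,a)\le(m-1)(b+2)\qquad\text{for all }j\in[i_1,t].
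\end{equation}

Let $T\doteq\lceil(m(b+2)+2)/(c_0\beta\lambda)\rceil$, so that $\beta\lambda T\lesssim\log M$. Fix $j\in[i_1+T,t]$, a state $s$, and an optimal action $a_*$ at $s$. By \eqref{eq:rise} and \eqref{eq:band}, condition \eqref{eq:if} fails for $(s,a_*)$ at some $k\in[j-T,j)$. At that time $\adv_{\pi_k}(s,a_*)\le3\lambda+e_k/(4H)$, so
\[
v_*(s)-v_{\pi_k}(s)=q_*(s,a_*)-q_{\pi_k}(s,a_*)+\adv_{\pi_k}(s,a_*)\le\Big(\gamma+\frac1{4H}\Big)e_k+3\lambda .
\]
The time $k$ depends on $s$, but \eqref{eq:mono} carries this bound forward to time $j$. Maximizing over $s$,
\[
e_j\le\Big(1-\frac1{2H}\Big)\max_{j-T\le k<j}e_k+C\lambda\log M .
\]
Lemma~\ref{lem:delay}, with $\lceil2H\log M\rceil$ windows, proves \eqref{eq:round}.

\paragraph{Step 4: iteration.} The hypothesis of Step 3 holds with $i_0=\lceil3t/4\rceil$ and $M=3Ht$, since $e_k\le2H$. As long as $M\ge(4C_1)^4$, we have $C_1\log M\le4C_1M^{1/4}\le\sqrt M$, so a round replaces $M$ by $\sqrt M$. There are $\fO(L)$ rounds, and $\log M$ halves in each. Their total duration is therefore $\fO(L^2/(\beta\lambda))=\fO(t/K)$, and they end before time $t$. We conclude that $e_t\le(4C_1)^4\lambda$.\qed

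\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Part (i).} Let $a_*$ be the unique optimal action at $s$. Put
\[
u_k\doteq1-\pi_k(a_*|s),\qquad o_k\doteq\frac{u_k}{1-u_k}=\sum_{a\ne a_*}\exp\big(\theta_k(s,a)-\theta_k(s,a_*)\big).
\]
By \eqref{eq:entry}, every entry of $\Sigma_k(s)\hat q_k$ is $\fO(u_k)$. Also $\pi_k(a_*|s)-\pi_k(a|s)\ge1-2u_k$ for $a\ne a_*$. So \eqref{eq:actor} gives, for a constant $C_2$,
\[
\log o_{k+1}-\log o_k\ge\beta_kI_k(s)(\lambda_k-C_2u_k),\qquad u_k\le\min\{1,o_k\}.
\]
Thus $o_k$ cannot decrease while $o_k\le\lambda_k/C_2$, and one step never multiplies it by less than $\exp(-C_2)$. Hence $o_t\ge\min\{o_0,\exp(-C_2)\lambda_t/C_2\}$. The same inequality yields
\[
1/o_{k+1}\le\exp(C_2\beta_ku_k)/o_k\le1/o_k+\exp(C_2)\beta_k .
\]
Finally, \eqref{eq:gap} gives $e_t\ge\frac12\min\{1,o_t\}\min_{a\ne a_*}\Delta(s,a)$, and the claim follows.

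\paragraph{Part (ii).} In this part $L\doteq\log t$, and $o(1)$ refers to $t\to\infty$. Let $\fS=\{0,1\}$, $\fA=\{1,2\}$ and $\gamma=1/2$. The next state is always uniform. The rewards are
\[
r(1,\cdot)=1,\qquad r(0,1)=g\doteq c_1\sqrt{\alpha_t/L},\qquad r(0,2)=0,
\]
with $c_1\in(0,1]$ chosen below. For every policy, $q_\pi-r$ is a constant vector. So $\norm{x_\theta}\lesssim g$, $\Delta(0,2)=g$, and $v_\pi(1)-v_\pi(0)\ge1-g$. Define
\[
\varrho_k(a)\doteq(q_k-\fT_kq_k)(0,a)=q_k(0,a)-r(0,a)-\frac{\hat v_k(0)+\hat v_k(1)}4,\qquad\Xi_k\doteq\varrho_k(1)+\varrho_k(2).
\]
The behavior policy is uniform at state $1$. At state $0$ it uses $\mu_k(1)=\frac12+\frac14\,\mathrm{sign}(\Xi_k)$.

Let $t_*\doteq\lceil t^\kappa\rceil$ with $0<\kappa<1-\epsilon_\beta-\epsilon_\alpha/2$. For large $t$, Proposition~\ref{prop:critic} applies at every time $k\in[t_*,t]$ with $\delta=t^{-2}$. So, with probability tending to $1$,
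\begin{equation}\label{eq:good}
\norm{z_k}+\norm{q_k-\fT_kq_k}+|\Xi_k|\lesssim\sqrt{\alpha_kL}\qquad\text{for all }k\in[t_*,t].
\end{equation}
Below, sums run over $k\in[i,t)$ with $i\in[t_*,t]$. Let $\Omega_i\doteq\sum\beta_k\sqrt{\alpha_k/L}$. Call a quantity \emph{small} if it is $\fO(1)+o(1)\Omega_i$ uniformly in $i$, with probability tending to $1$. The sums $\sum\beta_k\alpha_k$ and $L\sum\beta_k^2$ are small. By Lemma~\ref{lem:mart} with $\sigma=L$ and $\delta=1/t$, so is every martingale sum whose envelopes are $\fO(\beta_k)$ on the event \eqref{eq:good}.

\emph{The residual fluctuates.} We have $|\Xi_{k+1}-\Xi_k|\lesssim\alpha_k$. Write
\begin{equation}\label{eq:vhat}
\hat v_{k+1}(s)-\hat v_k(s)=\ip{\pi_{k+1}(s)-\pi_k(s)}{q_k(s)}+\ip{\pi_{k+1}(s)}{q_{k+1}(s)-q_k(s)} .
\end{equation}
Suppose \eqref{eq:good} holds at time $k$. Then $|q_k(s,1)-q_k(s,2)|\lesssim\sqrt{\alpha_kL}$, so \eqref{eq:critic} and \eqref{eq:vhat} give $|\E[\Xi_{k+1}-\Xi_k\mid\fF_k]|\lesssim\alpha_k^{3/2}\sqrt L$. Moreover, $\Xi_{k+1}$ is a $\fG_k$-measurable quantity plus
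\[
\alpha_k\Big(I_k(0)-\tfrac12\pi_{k+1}(A_k|S_k)\Big)\xi_k,\qquad\text{where }|\xi_k|=\tfrac14|\hat v_k(1)-\hat v_k(0)|\ge\tfrac18 .
\]
The bracket is at least $1/2$ if $S_k=0$. If $S_k=1$, an action with $\pi_k\ge1/2$ is drawn with probability at least $1/2$, and then the bracket is at most $-1/8$. Hence $\E[(\Xi_{k+1}-\Xi_k)^2\mid\fF_k]\ge c\alpha_k^2$, and
\[
\Xi_{k+1}^2-\Xi_k^2\ge c\alpha_k^2-C\alpha_k^{3/2}\sqrt L\,|\Xi_k|+\zeta_k .
\]
Here $\zeta_k$ is a martingale difference with envelope $\fO(\alpha_k|\Xi_k|+\alpha_k^2)$.

Multiply by $\chi_k\doteq\beta_k/(\alpha_k^{3/2}\sqrt L)$ and sum. The martingale sum is small. The left side is small by summation by parts: its boundary terms are $\fO(\beta_k\sqrt{L/\alpha_k})=o(1)$, and
\[
|\chi_{k+1}-\chi_k|\,\Xi_{k+1}^2\lesssim\frac{L}{k\alpha_k}\,\beta_k\sqrt{\alpha_k/L},\qquad\frac L{k\alpha_k}=o(1).
\]
Therefore, for a constant $c_2>0$ that does not depend on $c_1$,
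\begin{equation}\label{eq:fluct}
\sum\beta_k|\Xi_k|\ge c_2\Omega_i+\text{small}.
\end{equation}

\emph{The fluctuation becomes a bias.} Multiply \eqref{eq:critic} for $y=(0,a)$ by the decreasing weights $\beta_k/\alpha_k\le1$ and sum by parts. This shows that $\sum\beta_kI_k(0,a)\varrho_k(a)$ is small. So is $\sum\beta_kI_k(0)\mu_k(a)\varrho_k(a)$, which differs from it by a martingale sum. When $S_k=0$,
\[
\mu_k(1)\varrho_k(1)-\mu_k(2)\varrho_k(2)=\tfrac12\big(q_k(0,1)-q_k(0,2)-g\big)+\tfrac14|\Xi_k| .
\]
It follows that
\[
\sum\beta_kI_k(0)\big(q_k(0,1)-q_k(0,2)\big)=\sum\beta_kI_k(0)\big(g-\tfrac12|\Xi_k|\big)+\text{small}.
\]
On the right we may replace $I_k(0)$ by $1/2$ at a small cost, because $|\Xi_k-\Xi_{k-1}|\lesssim\alpha_k$ and $\E[I_k(0)\mid\fF_{k-1}]=1/2$. Also $g\sum\beta_k\le c_1\Omega_i$. Choose $c_1=\min\{1,c_2/4\}$. By \eqref{eq:fluct}, and up to one more martingale sum,
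\begin{equation}\label{eq:bias}
\sum\beta_kI_k(0)\big(\hat q_k(1)-\hat q_k(2)\big)\le-\frac{c_2}8\Omega_i+\text{small}.
\end{equation}

\emph{The actor follows the bias.} Let $\phi_k\doteq\theta_k(0,1)-\theta_k(0,2)$ and $\Phi(\phi)\doteq\phi+\sinh\phi$. Since $2\pi_k(1|0)\pi_k(2|0)=1/\Phi'(\phi_k)$, equation \eqref{eq:actor} gives
\[
\phi_{k+1}-\phi_k=\beta_kI_k(0)\Big(\frac{\hat q_k(1)-\hat q_k(2)}{\Phi'(\phi_k)}-\lambda_k\big(2\pi_k(1|0)-1\big)\Big).
\]
If $\phi_k<0$, then $\Phi(\phi_{k+1})\le C$. If $\phi_k\ge0$, the regularizer does not increase $\phi$. Since $\Phi'\ge1$ and $|\Phi''|\le\Phi'$, Taylor's theorem then gives
\begin{equation}\label{eq:Phi}
\Phi(\phi_{k+1})-\Phi(\phi_k)\le\beta_kI_k(0)\big(\hat q_k(1)-\hat q_k(2)\big)+C\beta_k^2 .
\end{equation}
These two bounds hold for all $k\ge0$, so $\Phi(\phi_{t_*})\le Ct_*=o(\Omega_{t_*})$.

Let $i$ be the smallest time in $[t_*,t]$ such that $\phi_k\ge0$ on $[i,t)$. By \eqref{eq:bias} and \eqref{eq:Phi}, for large $t$,
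\[
\Phi(\phi_t)\le\Phi(\phi_i)-\frac{c_2}9\Omega_i+C .
\]
If $i>t_*$, then $\Phi(\phi_i)\le C$. If $i=t_*$, then $\Phi(\phi_i)\le o(\Omega_i)$. In either case $\phi_t\le C$. So $\pi_t(2|0)\ge c$, and \eqref{eq:gap} gives $e_t\ge cg$.

\paragraph{Part (iii).} Let $\fS=\{0,1\}$, $r(s,a)=s$ and $g=1/(10\sqrt t)$. From either state, one action leads to state $1$ with probability $\frac12+g$, and the other with probability $\frac12-g$. The worse action has gap $g$. Exchanging the actions gives a second MDP. The KL divergence between the laws of $t$ transitions in the two MDPs is at most $4g^2t/(\frac14-g^2)\le0.17$. By Pinsker's inequality, their total variation distance is below $1/3$. So in one of them, with probability at least $1/3$, the output puts mass at least $1/2$ on the worse action at state $0$. Its error is then at least $g/2$.\qed

\subsection{Proof of Corollary~\ref{cor:sharp}}\label{app:sharp}
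For (i), take $\delta=\exp(-t^\kappa)$ with $\kappa$ small. The hypotheses of Theorem~\ref{thm:fast} then hold for $t\ge t_1$, because they correspond to strict inequalities between exponents. These are $\epsilon_\alpha<\epsilon_\beta$, $\epsilon_\beta+\epsilon_\lambda<1$, and either $2\epsilon_\lambda<\epsilon_\alpha$ or, in the Lipschitz class, $\epsilon_\lambda<1-\epsilon_\beta<\frac12\le\epsilon_\alpha$. The almost sure statement follows from the Borel--Cantelli lemma.

For (ii), Theorem~\ref{thm:lower}(i) excludes $\kappa>\min\{\epsilon_\lambda,1-\epsilon_\beta\}$. When $\epsilon_\alpha/2<1-\epsilon_\beta$, Theorem~\ref{thm:lower}(ii) also excludes $\kappa>\epsilon_\alpha/2$ for the first class.

Finally, $\epsilon_\alpha<\epsilon_\beta$ implies $\epsilon_*<1/3$ in the first class and $\epsilon_*<1/2$ in the second. These values are approached as both $\epsilon_\alpha$ and $\epsilon_\beta$ tend to $2/3$ and to $1/2$, respectively.\qed

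\section{Proofs of Section~\ref{sec:slow}}\label{app:slow}
\subsection{Proof of Theorem~\ref{thm:slow}}
The hypotheses give $\alpha L\le\lambda^2$ and $\lambda\ge1/t$. Define
\[
E_k\doteq\norm{q_k-q_*}_\infty,\qquad g_k\doteq\max_{s,a}\big(q_k(s,a)-\hat v_k(s)\big)\ge0 .
\]
Then $\norm{\hat v_k-v_*}_\infty\le E_k+g_k$, so
\begin{equation}\label{eq:res}
\norm{\fT_kq_k-q_*}_\infty\le\gamma E_k+g_k,\qquad\norm{\fT_kq_k-q_k}_\infty\le2E_k+g_k .
\end{equation}
Let $T\doteq\lceil C_3L/(\beta\lambda)\rceil$, with $C_3$ chosen below. Then $\alpha T\lesssim1/K$, so $T\le\ell$. Fix $j\in[t/2+\ell,t]$ and a pair $(s,a)$, and let $\Gamma\doteq\max_{j-T\le k<j}(E_k+g_k)$.

\emph{The estimated advantage is small at some time.} Suppose $q_k(s,a)-\hat v_k(s)\ge2\lambda$ for all $k\in[j-T,j)$. By \eqref{eq:actor}, the conditional mean increment of $\theta_k(s,a)$ is then at least $\beta\lambda I_k(s)/m$. Lemma~\ref{lem:visits} and Azuma's inequality give
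\[
\theta_j(s,a)-\theta_{j-T}(s,a)\ge c\beta\lambda T-C\beta\lambda L-C\beta\sqrt{TL}\ge\tfrac c2\beta\lambda T\ge\tfrac c2C_3L .
\]
Here we used $\beta\lambda L\le1/K$ and $\beta\sqrt{TL}\le\sqrt{\beta\lambda T/K}$. For $C_3$ large this contradicts Lemma~\ref{lem:range}. So there is $i\in[j-T,j)$ with $q_i(s,a)-\hat v_i(s)<2\lambda$.

\emph{It stays small until time $j$.} The following bounds hold for all $i\in[j-T,j)$ at once, with sums over $k\in[i,j)$. Since $\pi_{k+1}$ is $\fG_k$-measurable, \eqref{eq:critic}, \eqref{eq:res} and Azuma's inequality give
\[
\norm{q_j-q_i}_\infty+\Big|\sum\ip{\pi_{k+1}(s)}{q_{k+1}(s)-q_k(s)}\Big|\lesssim\alpha T\Gamma+\alpha\sqrt{TL}\lesssim\frac\Gamma K+\lambda .
\]
Let $\hat x_k\doteq\Sigma_k(s)q_k(s)$. By Lemma~\ref{lem:softmax}(i), \eqref{eq:actor} and $\beta\le\lambda$,
\begin{align*}
\ip{\pi_{k+1}(s)-\pi_k(s)}{q_k(s)}&\ge\beta_kI_k(s)\big(\norm{\hat x_k}^2-C\lambda\norm{\hat x_k}\big)+\zeta_k\\
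&\ge\tfrac12\beta I_k(s)\norm{\hat x_k}^2-C\beta\lambda^2+\zeta_k,
\end{align*}
where $\zeta_k$ is a martingale difference with envelope $\fO(\beta I_k(s)\norm{\hat x_k})$. Apply Lemma~\ref{lem:mart} with $\sigma=1/(K\beta)$. Its quadratic term is absorbed by the first term above, and $L/\sigma\le\lambda$. So the sum of the left sides is at least $-C\lambda(1+\beta\lambda T)\ge-CL\lambda$.

By the identity \eqref{eq:vhat}, $\hat v_j(s)\ge\hat v_i(s)-C(\Gamma/K+L\lambda)$. Taking $i$ to be the time found above and maximizing over $(s,a)$,
\begin{equation}\label{eq:g}
g_j\lesssim\Gamma/K+L\lambda .
\end{equation}

\emph{Contraction.} Let $a_k\doteq\max\{E_k,4Hg_k\}\lesssim1$. Lemma~\ref{lem:sweep} with $Q=q_*$ and \eqref{eq:res} give
\[
E_j\le\Big(\frac1{4H}+\gamma+\frac1{4H}\Big)\max_{j-\ell\le k<j}a_k+C\lambda .
\]
Together with \eqref{eq:g}, this yields $a_j\le(1-\frac1{2H})\max_{j-\ell\le k<j}a_k+CL\lambda$. By Lemma~\ref{lem:delay}, $a_j\lesssim L\lambda$ after $\fO(L)$ windows, which take $\fO(L/\alpha)=\fO(t/K)$ steps. In particular $a_t\lesssim L\lambda$.

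Finally, $\ip{\pi_t(s)}{\Delta(s)}\le2E_t+g_t$ for every $s$. Since $v_*-v_{\pi_t}$ is the matrix $G_{\theta_t}$ of Lemma~\ref{lem:softmax} applied to this vector, $e_t\le H(2E_t+g_t)\lesssim L\lambda$.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}
The sequence $\Lambda_k$ increases and $\Lambda_k^3/k$ does not, so both schedules satisfy Assumption~\ref{as:steps}. At time $t$ use the failure probability $\delta_t\doteq\exp(-8)\,\delta/t^2$, for which $KL=\Lambda_t$. These probabilities sum to less than $\delta$. If $\lambda_t=1$, the claims follow from $e_t\le2H$. Otherwise none of the truncations at $1$ is active. The hypotheses of Theorem~\ref{thm:slow} in (i), and of Theorem~\ref{thm:fast}(b) in (ii), then hold with equality. The factor $K^{3/2}$ in $\lambda_t$ is absorbed into $C$.\qed

\section{Technical Lemmas}
\begin{lemma}\label{lem:mart}
Let $\{\mathcal H_k\}$ be a filtration, and let $\zeta_k$ be $\mathcal H_{k+1}$-measurable with $\E[\zeta_k\mid\mathcal H_k]=0$. Suppose $|\zeta_k|\le b_k$ for an $\mathcal H_k$-measurable $b_k$, called an \emph{envelope}. For each deterministic $\sigma>0$, with probability at least $1-\delta$, for all $i\le j\le t$,
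\[
\Big|\sum_{k=i}^{j-1}\zeta_k\Big|\le\sigma\sum_{k=i}^{j-1}b_k^2+\frac{CL}\sigma .
\]
\end{lemma}
\begin{proof}
By Hoeffding's lemma, $\exp(\pm2\sigma\sum\zeta_k-2\sigma^2\sum b_k^2)$ has expectation at most $1$. Apply Markov's inequality and a union bound over $i$, $j$ and the sign.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $b\ge0$ and $0\le a_k\le M$ on $[i,t]$. Suppose $a_j\le(1-\frac1{2H})\max_{j-\ell\le k<j}a_k+b$ for all $j\in[i+\ell,t]$. Then $a_j\le M\exp(-\frac N{2H})+2Hb$ for every integer $N\ge0$ and all $j\in[i+N\ell,t]$.
\end{lemma}
\begin{proof}
Use induction on $N$.
\end{proof}

\begin{lemma}\label{lem:softmax}
Let $G_\theta\doteq\sum_{k\ge0}\gamma^k(P^{\fS}_\theta)^k$, where $P^{\fS}_\theta$ is the state transition matrix of $\pi_\theta$. The maps $G_\theta$ and $\Sigma_\theta$ have norms and Lipschitz constants $\fO(1)$. For $\theta'=\theta+u$ with $\norm u_\infty\le1$, and $f\in\R^\fA$:
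\begin{enumerate}[(i)]
\item $\ip{\pi_{\theta'}(s)-\pi_\theta(s)}f=\ip{\Sigma_\theta(s)f}{u(s)}+\fO(\norm{\Sigma_\theta(s)f}\,\norm{u(s)}^2)$;
\item $\norm{q_{\pi_{\theta'}}-q_{\pi_\theta}}+\norm{x_{\theta'}-x_\theta}\lesssim\norm{x_\theta}\,\norm u$;
\item $v_{\pi_{\theta'}}(s_0)-v_{\pi_\theta}(s_0)=\sum_sG_\theta(s_0,s)\ip{x_\theta(s)}{u(s)}+\fO(\norm{x_\theta}\,\norm u^2)$;
\item $\norm{x_\theta}\lesssim\norm{v_*-v_{\pi_\theta}}_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from the Lipschitz continuity of softmax and from $G_{\theta'}-G_\theta=\gamma G_{\theta'}(P^\fS_{\theta'}-P^\fS_\theta)G_\theta$. For (i), combine
\[
\ip{\pi_{\theta'}(s)-\pi_\theta(s)}f=\sum_a\Big(\frac{\pi_{\theta'}(a|s)}{\pi_\theta(a|s)}-1\Big)(\Sigma_\theta(s)f)(a)
\]
with the expansion $u(s,a)-\ip{\pi_\theta(s)}{u(s)}+\fO(\norm{u(s)}^2)$ of the bracket, and recall that the entries of $\Sigma_\theta(s)f$ sum to zero.

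The performance difference identity \citep{kakade2002} states that
\[
v_{\pi_{\theta'}}(s_0)-v_{\pi_\theta}(s_0)=\sum_sG_{\theta'}(s_0,s)\ip{\pi_{\theta'}(s)-\pi_\theta(s)}{q_{\pi_\theta}(s)} .
\]
With (i) and $G_{\theta'}=G_\theta+\fO(\norm u)$, this proves (iii). Hence $v_\pi$, $q_\pi$ and $\adv_\pi$ change by $\fO(\norm{x_\theta}\,\norm u)$. Then (ii) follows from the entrywise identity
\[
x_{\theta'}-x_\theta=(\pi_{\theta'}/\pi_\theta-1)\,x_\theta+\pi_{\theta'}\,(\adv_{\pi_{\theta'}}-\adv_{\pi_\theta}).
\]
For (iv), note that $\adv_{\pi_\theta}(s,a)\le v_*(s)-v_{\pi_\theta}(s)$. As $\sum_ax_\theta(s,a)=0$, we get $\sum_a|x_\theta(s,a)|\le2(v_*(s)-v_{\pi_\theta}(s))$.
\end{proof}

\begin{lemma}\label{lem:range}
On every trajectory, $\norm{\theta_k}_\infty\lesssim1+\log(1/\lambda_t)$ for all $k\le t$.
\end{lemma}
\begin{proof}
The row sums of $\theta_k$ are conserved, so we may subtract the row means and assume that they are zero. Jensen's inequality then gives $\pi_k(a|s)\le\exp(\theta_k(s,a))/m$. Let $C_4\doteq1+2H/\mu_{\min}$. By \eqref{eq:entry} and \eqref{eq:actor}, a visit to $s$ changes $\theta_k(s,a)$ by at least $\beta_k(\lambda_t/m-C_4\pi_k(a|s))$. This is nonnegative when $\theta_k(s,a)\le-\log(C_4/\lambda_t)$, and it is always at least $-C_4$. So $\theta_k(s,a)\ge\min\{\theta_0(s,a),-\log(C_4/\lambda_t)-C_4\}$. The zero row sums give the upper bound.
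\end{proof}

\section{Proof of the Averaging Lemma}\label{app:avg}
We keep the notation of Appendix~\ref{app:fast}, and ``negligible'' means $Y$-negligible. Since $Z_k^2\lesssim X_k^2+\lambda$, every sum with terms $\fO(\eta\beta Y_kZ_k^2)$ is negligible. By Lemma~\ref{lem:softmax}(ii), $Y_k$ and $Z_k$ change by a factor $1+\fO(\beta)$ in one step. Let $d_\theta(s)$ be the stationary distribution of $\mu_\theta$, let $d_\theta(s,a)\doteq d_\theta(s)\mu_\theta(a|s)$, and let $d_k\doteq d_{\theta_k}$.

\begin{lemma}[Markov noise]\label{lem:markov}
Suppose $f_k$ is $\fF_k$-measurable, $|f_k|\lesssim\beta Y_k$, and $|f_{k+1}-f_k|\lesssim\alpha\beta Y_k$. Then $\sum(I_k(y)-d_k(y))f_k$ is negligible for every pair $y=(s,a)$. Moreover, $d_\theta(y)\ge\mu_{\min}/D$, and $d_\theta$ has Lipschitz constant $\fO(1)$.
\end{lemma}
\begin{proof}
Let $P$ be the state transition matrix of $\mu_\theta$. Let $h_\theta(s')$ be the expected time to reach $s$ from $s'$, with $h_\theta(s)=0$. On the other states $h_\theta=(I-P')^{-1}\mathbf 1$, where $P'$ is $P$ with the row and column of $s$ deleted. This inverse is nonnegative with row sums at most $D$. By the resolvent identity, $h_\theta$ has Lipschitz constant $\fO(1)$. Kac's formula $1/d_\theta(s)=1+(Ph_\theta)(s)\le D$ now proves the claims about $d_\theta$. It also shows that the bounded Lipschitz function $\nu_\theta\doteq-d_\theta(s)h_\theta$ solves
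\[
(\nu_\theta-P\nu_\theta)(s')=\mathbf 1\{s'=s\}-d_\theta(s).
\]

Let $\tilde f_k\doteq\mu_{\theta_k}(a|s)f_k$, which obeys the same bounds as $f_k$. Up to martingale differences with envelopes $\fO(\beta Y_k)$, the term $(I_k(y)-d_k(y))f_k$ equals first $(I_k(s)-d_k(s))\tilde f_k$, and then $(\nu_{\theta_k}(S_k)-\nu_{\theta_k}(S_{k+1}))\tilde f_k$. The sum of the latter terms is
\[
\tilde f_i\nu_{\theta_i}(S_i)-\tilde f_j\nu_{\theta_j}(S_j)+\sum\big(\tilde f_{k+1}\nu_{\theta_{k+1}}-\tilde f_k\nu_{\theta_k}\big)(S_{k+1})=\fO\Big(\beta Y_i+\beta Y_j+\alpha\beta\sum Y_k\Big).
\]
This is negligible because $\beta\le\alpha\le\eta\lambda\le\eta Y_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
The plan is to express $z_k$ through the increments of the critic and then sum by parts. The increments of $\theta_k$ are too noisy for this, so we first smooth them.

\emph{A smoothed actor.} Let $\vartheta_k\doteq\theta_k$ at $k=\lceil3t/4\rceil$, and $\vartheta_{k+1}\doteq\vartheta_k+\alpha(\theta_k-\vartheta_k)$ afterwards. Then
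\[
\theta_k-\vartheta_k=\sum_{3t/4\le l<k}(1-\alpha)^{k-1-l}(\theta_{l+1}-\theta_l).
\]
On every trajectory this is $\fO(\beta/\alpha)=\fO(\eta)$, so $Y(\vartheta_k)\lesssim Y_k$. By \eqref{eq:mean} and \eqref{eq:z},
\begin{equation}\label{eq:drift}
\norm{\E[\theta_{l+1}-\theta_l\mid\fF_l]}\lesssim\beta Z_l .
\end{equation}
Since $Z_l\le(1+\alpha/2)^{k-l}Z_k$, these conditional means contribute $\fO(\beta Z_k/\alpha)$ to $\theta_k-\vartheta_k$. By Azuma's inequality, the martingale part is $\fO(\beta\sqrt{L/\alpha})$, which is also $\fO(\beta Z_k/\alpha)$. Hence
\begin{equation}\label{eq:smooth}
\norm{\theta_k-\vartheta_k}\lesssim\eta Z_k,\qquad\norm{\vartheta_{k+1}-\vartheta_k}\lesssim\eta\alpha Z_k .
\end{equation}

\emph{Reduction to the increments of the critic.} Define
\[
B_\theta\doteq\mathrm{diag}\big(d_\theta(y)\big)(I-\gamma P_{\pi_\theta}),\qquad W(\theta)\doteq d_\theta(s)\,(B_\theta^\top)^{-1}w(\theta).
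\]
The inverse of $B_\theta$ has norm and Lipschitz constant $\fO(1)$, so $W$ also satisfies \eqref{eq:w}. Let $W_k\doteq W(\vartheta_k)$ and $U_k\doteq(\beta_k/\alpha_k)W_k$. Writing $\approx$ for equality up to a negligible sum, we have
\begin{align*}
\sum\beta_kI_k(s)\ip{w(\theta_k)}{z_k}
&\approx\sum\beta_kd_k(s)\ip{w(\theta_k)}{z_k}=\sum\beta_k\ip{W(\theta_k)}{B_{\theta_k}z_k}\\
&\approx\sum\beta_k\ip{W_k}{B_{\theta_k}z_k}=\sum\sum_y d_k(y)\,\beta_kW_k(y)(q_k-\fT_kq_k)(y)\\
&\approx\sum\sum_yI_k(y)\,\beta_kW_k(y)(q_k-\fT_kq_k)(y)\\
&\approx\sum\ip{U_k}{q_k-q_{k+1}} .
\end{align*}
The first and third lines use Lemma~\ref{lem:markov}. Its hypotheses hold on every trajectory: in one step, $z_k$ and $q_k-\fT_kq_k$ change by $\fO(\alpha)$, the weights $w(\theta_k)$ and $W_k$ change by $\fO(\alpha Y_k)$, and $\beta_k$ changes by $\fO(\beta/t)=\fO(\alpha\beta)$. In the second line, each error is $\fO(\beta Y_k\norm{\theta_k-\vartheta_k}\,\norm{z_k})=\fO(\eta\beta Y_kZ_k^2)$, and we used $(I-\gamma P_{\pi_k})z_k=q_k-\fT_kq_k$. The fourth line is \eqref{eq:critic}, in which $\xi_k$ contributes martingale differences with envelopes $\fO(\beta Y_k)$.

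\emph{Summation by parts.} By \eqref{eq:smooth} and $1/t\le\beta\lambda\le\beta Z_k$,
\[
\norm{U_k}\lesssim\eta Y_k,\qquad\norm{U_{k+1}-U_k}\lesssim\frac\beta\alpha Y_k\Big(\eta\alpha Z_k+\frac1t\Big)\lesssim\eta\beta Y_kZ_k .
\]
Split $q_k-q_{k+1}=(z_k-z_{k+1})+(q_{\pi_k}-q_{\pi_{k+1}})$. The first part contributes
\[
\ip{U_i}{z_i}-\ip{U_j}{z_j}+\sum\ip{U_{k+1}-U_k}{z_{k+1}}=\fO\Big(\eta Y_i+\eta Y_j+\eta\beta\sum Y_kZ_k^2\Big),
\]
which is negligible. For the second part, Lemma~\ref{lem:softmax}(iii) and the Bellman equation give
\[
q_{\pi_{k+1}}-q_{\pi_k}=M_k(\theta_{k+1}-\theta_k)+\fO(\beta^2X_k),
\]
where $M_k$ is an $\fF_k$-measurable matrix of norm $\fO(X_k)$. By \eqref{eq:drift} and $\beta\le X_k\le Z_k$, the term $\ip{U_k}{q_{\pi_k}-q_{\pi_{k+1}}}$ is $\fO(\eta\beta Y_kZ_k^2)$ plus a martingale difference with envelope $\fO(\beta Y_k)$. Its sum is negligible as well.
\end{proof}

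\end{document}
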